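# Stale Samples in Decentralized Langevin Dynamics: Cold Posteriors and Sharp Step-Size Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** The decentralized unadjusted Langevin algorithm of Parayil, Bai, George and Gurram has a gradient step-size $\alpha_k$ and a consensus step-size $\beta_k$. Both may decay, yet the rate proved there only gets worse when $\beta_k$ does. We ask what this decay is good for, and show that it determines which distribution is sampled when messages arrive late. With constant $\beta_k$, fixed delays make every agent converge to an explicit power of the posterior, although $\alpha_k\to0$. With delays up to $\tau_k$, the posterior is recovered under all noise-independent delays if and only if $\beta_k\tau_k\to0$. It is recovered under all content-dependent delays if and only if $\beta_k^2\tau_k/\alpha_k\to0$. For every schedule allowed by the original analysis, dropping a vanishing fraction of the packets on one link can steer the network to any prescribed distribution. These results hold on every connected graph and for every smooth log-Sobolev posterior. We also find the leading error terms and the optimal decay of $\beta_k$.

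## 1 Introduction

Decentralized Langevin algorithms sample a posterior whose data are spread over a network. Each agent takes a noisy gradient step on its own data and moves toward its neighbors' samples. In the algorithm D-ULA of Parayil et al. [1], these moves have step-sizes $\alpha_k\propto k^{-\delta_2}$ and $\beta_k\propto k^{-\delta_1}$. For $\frac12+\delta_1<\delta_2<1$, they bound the KL-divergence of the network average from the posterior by $O(k^{-(\delta_2-2\delta_1)})$. This suggests taking $\delta_1$ as small as possible.

We show that this advice reverses once a neighbor's sample can be one iteration old. In deterministic optimization, delays do not move fixed points. A sampler must also balance drift against noise, and delays upset that balance. Moreover, a network that chooses which samples to delay can turn the injected noise into a drift, in the manner of Maxwell's demon.

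**Related Work:** The analyses of decentralized Langevin methods in [1–4] use current samples. The asynchronous gossip sampler of Bhar et al. [5] uses old samples, but both ends of a link use the same old pair, so the consensus step conserves the network sum. Stale *gradients* are studied in [6, 7]. Their effect is multiplied by $\alpha_k$, whereas that of a stale sample is multiplied by the much larger $\beta_k$.

Our delay model is the classical one of Tsitsiklis, Bertsekas and Athans [8], from whom we take the contraction of delayed averaging and the device of following the eventual agreement value. In this model, decentralized gradient descent on convex problems converges to the same fixed points with or without delays [9]. It is also known that messages in transit carry part of the consensus weight [10]. The closest sampling results concern Gibbs samplers: stale values preserve Gaussian means but distort covariances [11], and they can bias discrete models [12]. Adaptive schedulers for shared-memory SGD appear in [13], and decaying consensus gains are used against channel noise in [14]. We know of no earlier result identifying what a decentralized Langevin algorithm samples in this delay model.

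**Contribution:** We identify the limit law under steady delays (Theorem 1). We give necessary and sufficient step-size conditions for recovering the posterior (Theorem 2), and show that a single link controls the output beyond the second threshold (Theorem 3). We then find the leading error terms and optimal schedules (Theorem 4, Corollary 1). We need neither convexity nor the gradient-disagreement bound of [1]. Our guarantees concern individual agents, in Wasserstein distance or against smooth test functions. The graph and the dimension are fixed throughout.

**Notation:** We write $|\cdot|$ for Euclidean and operator norms, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, and $\mu(f)=\int f\,d\mu$. The quadratic Wasserstein distance is $\mathcal W_2$. The class $C_b^2$ consists of bounded $C^2$ functions with bounded first and second derivatives. The graph has adjacency matrix $[a_{ij}]$, Laplacian $\mathcal L$, degrees $d_i$ and average degree $\bar d$.

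## 2 Problem formulation

Agent $i\in\{1,\dots,n\}$ holds a potential $U_i:\mathbb R^{d_w}\to\mathbb R$, consisting of its negative log-likelihood and its share of the negative log-prior. Set
$$U=\sum_iU_i,\qquad p^*\propto e^{-U},\qquad p_M\propto e^{-MU}.$$
For $M>1$, the law $p_M$ is a *cold posterior*.

At iteration $k$, agent $i$ uses a copy of the sample of neighbor $j$ that is $\tau_{ij}(k)$ iterations old, where
$$0\le\tau_{ij}(k)\le\tau_k:=\min\{k,\lfloor\bar\tau(k+1)^\theta\rfloor\},\qquad\bar\tau\ge1,\quad0\le\theta<1.$$
Bounded delays correspond to $\theta=0$.

A *scheduler* chooses the delays. Let $\mathcal F_k$ be generated by the noise injected before iteration $k$ and by the scheduler's private randomness, which is independent of all injected noise. The scheduler is

- *adaptive* if each $\tau_{ij}(k)$ is $\mathcal F_k$-measurable;
- *oblivious* if each $\tau_{ij}(k)$ is $\mathcal F_0$-measurable;
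- *steady* if it is deterministic and $\tau_{ij}(k)/\tau_k$ converges on every link.

No scheduler can alter the contents of a message.

## 3 Decentralized unadjusted Langevin algorithm with delays

Starting from a deterministic $w(0)$, each agent runs the update of [1] on the samples available to it:
$$w_i(k+1)=w_i(k)-\beta_k\sum_ja_{ij}\big(w_i(k)-w_j(k-\tau_{ij}(k))\big)-\alpha_kn\nabla U_i(w_i(k))+\sqrt{2\alpha_k}\,v_i(k).\tag{1}$$
The $v_i(k)\sim\mathcal N(0,nI)$ are independent, and
$$\alpha_k=\frac a{(k+1)^{\delta_2}},\qquad\beta_k=\frac b{(k+1)^{\delta_1}},\qquad0\le\delta_1<\delta_2<1.\tag{2}$$
We call the algorithm *consistent* if the law of $w_i(k)$ tends to $p^*$ in $\mathcal W_2$ for every $i$.

Let $t_k=\sum_{l<k}\alpha_l$. The results involve the quantities
$$\epsilon_k=\frac{\alpha_k}{\beta_k},\qquad\rho_k=\beta_k\tau_k,\qquad\kappa_k=\beta_k\sqrt{\frac{\tau_k}{\alpha_k}},\qquad M_k=1+\frac{\beta_k}n\sum_{i,j}a_{ij}\tau_{ij}(k).$$

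**Remark 1.** Informally, messages in transit multiply the inertia of the network by $M_k$. This divides the drift by $M_k$ and the noise variance by $M_k^2$, which lowers the temperature. A stale sample also differs from the current one by about $\sqrt{\alpha_k\tau_k}$. A scheduler that selects the sign of this difference gains $\beta_k\sqrt{\alpha_k\tau_k}=\kappa_k\alpha_k$ per iteration, against a gradient step of order $\alpha_k$.

## 4 Main Results

We assume that (i) each $U_i$ is $C^2$ with bounded Hessian, (ii) the graph is connected and undirected with $n\ge2$, and (iii) $p^*$ satisfies a log-Sobolev inequality. We also require $b\max_id_i<1$, which is implied by the bound on $b$ in [1]. Formal statements and all proofs are in the supplementary sections, numbered with an S.

### 4.1 The sampled distribution

**Theorem 1.** *Let $\theta=\delta_1$, let the scheduler be steady, and put $M=\lim_kM_k$. Then the law of every $w_i(k)$ converges to $p_M$ in $\mathcal W_2$. In particular, a constant consensus step-size $b$ and fixed delays $\tau_{ij}$ give*
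$$M=1+\frac bn\sum_{i,j}a_{ij}\tau_{ij}.$$

The proof is in S2. Even when the delays differ between links, all agents' data receive the same exponent. The modes of the posterior are therefore correct, while its spread is wrong. The next result says exactly when decay of $\beta_k$ restores the posterior.

**Theorem 2.** *For every posterior and graph satisfying (i)–(iii), algorithm (1) is*

*(a) consistent under every oblivious scheduler if and only if $\theta<\delta_1$;*

*(b) consistent under every adaptive scheduler if and only if $\theta<2\delta_1-\delta_2$.*

The proof is in S3. The two conditions say that $\rho_k\to0$ and $\kappa_k\to0$, respectively.

Beyond the second threshold, the scheduler can dictate the whole trajectory. Call a sequence $(x_k)$ *diffusive* if, for every $\eta>0$ and all large $k$,
$$|x_k|\le k^\eta,\qquad|x_l-x_k|\le k^\eta\sqrt{t_l-t_k}\quad\text{whenever }0\le t_l-t_k\le1.$$

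**Theorem 3.** *Let $\theta>2\delta_1-\delta_2$. Fix a directed link and a diffusive sequence $(x_k)$. There is an adaptive scheduler that reads and delays messages only on that link, delays them in a vanishing fraction of the iterations, and achieves*
$$\max_i|w_i(k)-x_k|\longrightarrow0\quad\text{almost surely}.$$

The proof is in S4. The scheduler needs no knowledge of the potentials. By taking a constant sequence with a random value, it can produce any weak limit law. It can also make the agents follow a centralized Langevin chain for a different posterior satisfying (i) and (iii).

Every schedule in [1] has $2\delta_1<\delta_2$, so Theorem 3 applies to it with delays of at most one iteration. The delays constructed are then isolated packet losses, after which the receiver reuses the preceding packet.

For bounded delays, the results are summarized below. The schedules of [1] all lie in the first two rows.

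| Consensus exponent | Oblivious schedulers | Adaptive schedulers |
|---|---|---|
| $\delta_1=0$ | fixed delays give $p_M$ | any limit law is possible |
| $0<\delta_1<\delta_2/2$ | consistent | any limit law is possible |
| $\delta_1=\delta_2/2$ | consistent | consistency can fail |
| $\delta_2/2<\delta_1<\delta_2$ | consistent | consistent |

### 4.2 Error terms and optimal step-sizes

Let $P_t$ be the semigroup of $dX_t=-\nabla U(X_t)\,dt+\sqrt2\,dB_t$. For a fixed agent $i$, write $\mathcal E_k(f)=\mathbb Ef(w_i(k))-p^*(f)$.

**Theorem 4.** *Suppose in addition that each $U_i$ is $C^3$ with bounded third derivative. Let $f\in C_b^2$.*

*(a) If $\theta<\delta_1$, then $\mathcal E_k(f)=O(\epsilon_k+\rho_k)$ uniformly over oblivious schedulers. For a steady scheduler,*
$$\mathcal E_k(f)=-(M_k-1)\operatorname{Cov}_{p^*}(f,U)+o(\rho_k)+O(\epsilon_k).$$

*(b) If $\theta<2\delta_1-\delta_2$, the supremum over adaptive schedulers satisfies*
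$$\sup\mathcal E_k(f)=\Lambda_k\int_0^\infty p^*(|\nabla P_tf|)\,dt+o(\kappa_k)+O(\epsilon_k),$$
*where*
$$\Lambda_k=\bar d\,\beta_k\sqrt{\frac n{\pi\alpha_k}}\;\sum_{r=1}^{\tau_k}r^{-1/2}\asymp\kappa_k.$$

The proof is in S5. Faster decay of $\beta_k$ reduces the effect of delays but increases the disagreement term $\epsilon_k$. Balancing the two gives the best schedule.

**Corollary 1.** *Under the assumptions of Theorem 4, fix $\delta_2$ and $\theta<\delta_2$.*

- *Against oblivious schedulers, $\delta_1=(\delta_2+\theta)/2$ gives $\mathcal E_k(f)=O(k^{-(\delta_2-\theta)/2})$.*
- *Against adaptive schedulers, $\delta_1=(3\delta_2+\theta)/4$ gives $\mathcal E_k(f)=O(k^{-(\delta_2-\theta)/4})$.*

*On any graph, and already for a Gaussian posterior, no $\delta_1$ that guarantees consistency gives a smaller worst-case order.*

The proof is in S6.

## 5 A worked example

Take a ring, a Gaussian posterior, $\beta_k=1/4$, and a delay of one iteration on every link. Theorem 1 gives $M=3/2$. The sampled covariance therefore tends to two thirds of the true one, and a central 95% interval computed from the samples has posterior probability about 89%.

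Now take $\delta_2=0.8$ and let $\beta_k$ decay. With $\delta_1=0.4$, the error is $O(k^{-0.4})$ under all bounded oblivious delays. With $\delta_1=0.6$, it is $O(k^{-0.2})$ under all bounded adaptive delays.

## 6 Conclusion

The decay of the consensus step-size is what protects D-ULA against stale samples. Under bounded delays, any polynomial decay removes the temperature error, and decay faster than $\sqrt{\alpha_k}$ is exactly what defeats content-dependent scheduling. The negative results concern update (1). They do not cover protocols that use additional bookkeeping to conserve the network sum, such as [5, 15].

## Broader Impact

Agreement among agents and authentication of messages do not certify a decentralized posterior. Ordinary latency can make it overconfident, and control over timing alone can replace it. Theorem 2 gives a defense that changes only a step-size.

---

# Supplementary Material

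**Assumption 1.** Each $U_i$ is $C^2$ and $\sup_x|\nabla^2U_i(x)|<\infty$.

**Assumption 2.** The graph is connected and undirected, and $n\ge2$.

**Assumption 3.** The function $e^{-U}$ is integrable. For some $C_{\rm LS}<\infty$, all smooth positive densities $\mu$ satisfy
$$\mathrm{KL}(\mu\|p^*)\le C_{\rm LS}\,\mu\big(|\nabla\log(\mu/p^*)|^2\big).$$

**Condition 1.** The step-sizes satisfy (2), with $a,b>0$ and $b\max_id_i<1$.

Constants $C,c>0$ may depend on the potentials, graph, initial state, parameters, test function and moment order. They never depend on the iteration or the scheduler. The $o(\cdot)$ terms in S1 are also uniform in the scheduler, except in statements about steady delays.

Put $s_k=\sum_{l<k}\beta_l$. For every real $r$,
$$\sum_{l<k}\beta_le^{-c(s_k-s_l)}(l+1)^{-r}\le C(k+1)^{-r},\tag{S1}$$
and the same holds with $(\alpha,t)$ in place of $(\beta,s)$. Indeed, the terms with $l<k/2$ contribute less than any power of $k$, and the rest compare with $k^{-r}\int_0^\infty e^{-cu}du$.

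The sequence $k-\tau_k$ is nondecreasing. Let $I_k=\{k-\tau_k,\dots,k\}$ and define the seminorm
$$\Omega_k(x)=\max\{|x_i(l)-x_j(l')|:\ 1\le i,j\le n,\ \ l,l'\in I_k\}.$$

## S1 Useful Lemmas

Throughout this section $\theta\le\delta_1$, so $\rho_k$ is bounded.

**Lemma S1.** *Let $V=U-\min U+1$. Then*
$$V(x)\asymp1+|x|^2,\qquad cV-C\le|\nabla U|^2\le CV.$$
*For $M>0$, let $P_t^M$ be the semigroup of $dX_t=-M\nabla U(X_t)dt+\sqrt2\,dB_t$. For $f\in C_b^2$,*
$$|P_t^Mf-p_M(f)|+|\nabla P_t^Mf|\le Ce^{-ct}V.$$
*Under the extra assumption of Theorem 4, the same bound holds for $|\nabla^2P_t^Mf|$.*

**Proof.** A log-Sobolev inequality implies Gaussian tails [16, §5.4]. The unit ball around $x$ therefore has $p^*$-mass at most $Ce^{-c|x|^2}$. By Jensen's inequality and the Hessian bound, its mass is at least $ce^{-U(x)}$. Hence $U(x)\ge c|x|^2-C$. The upper bounds on $V$ and $|\nabla U|^2$ follow from the Hessian bound.

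Next apply Assumption 3 to $\mathcal N(x,I)$; compare [17]. The left side is at least $U(x)-C$, and the right side is at most $C(|\nabla U(x)|^2+1)$. This gives $|\nabla U|^2\ge cV-C$.

The generator $\mathcal A=\Delta-M\nabla U\cdot\nabla$ thus satisfies $\mathcal AV\le-cV+C$. For a Langevin diffusion, this drift condition with compact sublevel sets of $V$ implies $|P^M_tf-p_M(f)|\le C\|f\|_\infty e^{-ct}V$ [18, Theorem 2.2].

For $j\in\{1,2\}$, the Bismut–Elworthy–Li formulas [19] give $|\nabla^jP_1^Mg|\le C(P_1^Mg^2)^{1/2}$ for bounded continuous $g$, provided the drift has bounded continuous derivatives of orders $1,\dots,j$. For $t\ge1$, apply this to $g=P^M_{t-1}f-p_M(f)$ and use $P_1^MV^2\le CV^2$. For $t\le1$, differentiate the stochastic flow, whose derivatives of these orders are bounded. ∎

Fix a deterministic delay pattern. Call $x$ *free from time $k_0$* if, for $k\ge k_0$, it obeys (1) without the gradient and noise terms. Let $\Phi_{ij}(k,l)$ be the value $x_i(k)$ of the scalar sequence that vanishes through time $l$, equals the $j$-th unit vector at time $l+1$, and is free from then on.

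**Lemma S2.** *A sequence free from time $k_0$ converges to consensus, and*
$$\Omega_k(x)\le Ce^{-c(s_k-s_{k_0})}\Omega_{k_0}(x).$$
*In particular, there are $\phi_j(l)\in[0,1]$ with $|\Phi_{ij}(k,l)-\phi_j(l)|\le Ce^{-c(s_k-s_l)}$ for $k>l$. For $l\ge1$,*
$$|n\phi_j(l)-1|\le C\rho_l.$$
*For steady delays, $n\phi_j(l)=M_l^{-1}+o(\rho_l)$.*

**Proof.** It suffices to treat scalar sequences. Each new value is a convex combination of values in the current window, so the ranges over successive windows are nested.

Normalize the range over $I_k$ to $[0,1]$. By symmetry assume $x_1(k)\ge1/2$. Choose $H\ge1$ bounding $s_{l+1}-s_{l-\tau_l}$ for all $l$, and consider the times $l$ with $0\le s_l-s_k\le3nH$. Since $x_1(l+1)\ge(1-\beta_ld_1)x_1(l)$, the value $x_1$ is bounded below by a positive constant at these times.

Suppose $x_j\ge\gamma>0$ at those times with $s_l-s_k\ge u$. Once $s_l-s_k\ge u+H$, each neighbor $i$ of $j$ satisfies
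$$x_i(l+1)\ge(1-\beta_ld_i)x_i(l)+\beta_l\gamma.$$
Hence $x_i\ge c\gamma$ once $s_l-s_k\ge u+3H$. After $n-1$ such steps, all values in some window within the time range exceed a fixed positive constant. The range has shrunk by a fixed factor, and iteration proves the contraction.

Now let $x=\Phi_{\cdot j}(\cdot,l)$. Sum its recursion over all agents and all $k>l$. Since $[a_{ij}]$ is symmetric,
$$n\phi_j(l)-1=-\sum_{j'}\sum_{q\ge l}\mu_{j'}(q)\big(x_{j'}(q+1)-x_{j'}(q)\big),$$
where
$$\mu_{j'}(q)=\sum_ia_{ij'}\sum_{k:\ k-\tau_{ij'}(k)\le q<k}\beta_k\ \le\ C\rho_q\ \le\ C\rho_l.$$
The increment of $x_{j'}$ is at most $1$ in absolute value at $q=l$, and at most $C\beta_qe^{-c(s_q-s_l)}$ afterwards. This proves $|n\phi_j(l)-1|\le C\rho_l$.

For steady delays, $\mu_{j'}(q)=\beta_l\sum_ia_{ij'}\tau_{ij'}(l)+o(\rho_l)$ uniformly while $s_q-s_l$ is bounded, because then $q/l\to1$. (If $\theta=0$, steady delays are eventually constant.) The exponential bound controls the remaining $q$. The increments of each $x_{j'}$ sum to $\phi_j(l)$, so
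$$n\phi_j(l)-1=-n(M_l-1)\phi_j(l)+o(\rho_l).\qquad∎$$

**Lemma S3.** *There are random variables $\Xi_k$, depending only on the noise, with $\|\Xi_k\|_p\le C\sqrt{\epsilon_k}$ for every $p$, such that under every adaptive scheduler*
$$\Omega_k(w)\le\Xi_k+C\sum_{l<k}e^{-c(s_k-s_l)}\alpha_l|w(l)|.$$

**Proof.** Let $Z(0)=0$ and $Z(k+1)=(I-\beta_k\mathcal L)Z(k)+\sqrt{2\alpha_k}\,v(k)$. By Lemma S2 with zero delays and (S1), the Gaussian differences $Z_i(k)-Z_j(k)$ have norm $O(\sqrt{\epsilon_k})$.

Over $I_k$, the averaging terms move $Z_j$ by $O(\rho_k\sqrt{\epsilon_k})$ in $L^p$. By Doob's inequality, the noise moves it by $O(\sqrt{\alpha_k\tau_k})=O(\sqrt{\rho_k\epsilon_k})$. Hence $\|\Omega_k(Z)\|_p\le C\sqrt{\epsilon_k}$.

The difference $w-Z$ obeys the delayed averaging recursion with input
$$-\alpha_kn\nabla U_i(w_i(k))+\beta_k\sum_ja_{ij}\big(Z_j(k-\tau_{ij}(k))-Z_j(k)\big).$$
Apply Lemma S2 to the realized delay pattern and add the responses to these inputs. The claim holds with
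$$\Xi_k=\Omega_k(Z)+Ce^{-cs_k}+C\sum_{l<k}e^{-c(s_k-s_l)}\big(\alpha_l+\beta_l\Omega_l(Z)\big).\qquad∎$$

We also record a direct consequence of (1). For $l<l'$,
$$\Big|w_j(l')-w_j(l)-\sum_{q=l}^{l'-1}\sqrt{2\alpha_q}\,v_j(q)\Big|\le C\sum_{q=l}^{l'-1}\big(\beta_q\Omega_q(w)+\alpha_q(1+|w(q)|)\big).\tag{S2}$$

**Reduction to one chain.** We treat three regimes together:

- **(O)** deterministic delays, $\theta<\delta_1$ and $M=1$;
- **(T)** steady delays, $\theta=\delta_1$ and $M=\lim M_k$;
- **(A)** adaptive delays, $\theta\le2\delta_1-\delta_2$ and $M=1$.

In (O) and (T), take $\Phi,\phi$ from the actual delay pattern and put $g=0$. In (A), take them from the zero-delay pattern, so that $\phi_j=1/n$, and put
$$g_i(k)=\beta_k\sum_ja_{ij}\big(w_j(k-\tau_{ij}(k))-w_j(k)\big).$$
In (A), $\kappa_k$ is bounded and $\rho_k=\kappa_k^2\epsilon_k\to0$. In every regime, $\Phi$ and $\phi$ are deterministic.

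Let $z_0$ be the consensus limit of the corresponding free sequence started at $w(0)$. Define
$$u_j(k)=-\alpha_kn\nabla U_j(w_j(k))+g_j(k)+\sqrt{2\alpha_k}\,v_j(k),\qquad z_{k+1}=z_k+\sum_j\phi_j(k)u_j(k).$$
By linearity,
$$y_i(k):=w_i(k)-z_k=O(e^{-cs_k})+\sum_{l<k}\sum_j\big(\Phi_{ij}(k,l)-\phi_j(l)\big)u_j(l).\tag{S3}$$
Put $h_k=\alpha_kn\sum_j\phi_j(k)^2$. Lemma S2 gives $h_k/\alpha_k\to M^{-2}$. We can write
$$z_{k+1}=z_k-h_kM\nabla U(z_k)+\sqrt{2h_k}\,\xi_k+\alpha_k(\zeta_k+\chi_k),\tag{S4}$$
where $\xi_k$ is standard Gaussian and independent of $\mathcal F_k$, and
$$\zeta_k=-\sum_jn\phi_j(k)\big(\nabla U_j(w_j(k))-\nabla U_j(z_k)\big),$$
$$\chi_k=\sum_j\Big(\frac{Mh_k}{\alpha_k}-n\phi_j(k)\Big)\nabla U_j(z_k)+\frac1{n\alpha_k}\sum_jg_j(k).$$
The coefficients of $\nabla U_j(z_k)$ in $\chi_k$ are $O(\rho_k)$ in (O), $o(1)$ in (T), and zero in (A).

**Lemma S4.** *For every $p$, we have $\|z_k\|_p\le C$ and $\|y(k)\|_p+\|\zeta_k\|_p\le C\sqrt{\epsilon_k}$. Moreover, $\|\chi_k\|_p$ is $O(\rho_k)$ in (O), $o(1)$ in (T), and $O(\kappa_k)$ in (A).*

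**Proof.** Take $p=2r$ with $r$ a positive integer, and let
$$N_k=1+\max_{l\le k}\big(\|w(l)\|_p+\|z_l\|_p\big).$$
For fixed $k$, this is bounded uniformly over schedulers. Lemma S3 gives $\|\Omega_k(w)\|_p\le C\sqrt{\epsilon_k}N_k$. In (A), inequality (S2) and Doob's inequality then give
$$\|g(k)\|_p\le C\beta_k\big(\sqrt{\alpha_k\tau_k}+\rho_k\sqrt{\epsilon_k}N_k\big)=C\alpha_k\kappa_k\big(1+\sqrt{\rho_k}N_k\big).\tag{S5}$$
In all regimes, (S3) and (S1) yield
$$\|y(k)\|_p\le C\sqrt{\epsilon_k}+C\epsilon_kN_k.\tag{S6}$$
Consequently $e_k=\zeta_k+\chi_k$ satisfies $\|e_k\|_p\le C+o(1)N_k$.

Since $|\nabla^2V^r|\le CV^{r-1}$, Taylor's formula applied to (S4) gives
$$\begin{aligned}\mathbb E[V(z_{k+1})^r\mid\mathcal F_k]\le{}&V^r-rMh_kV^{r-1}|\nabla U|^2+C\alpha_k\big(V^{r-1/2}|e_k|+V^{r-1}\big)\\&+C\alpha_k^2\big(V^r+|e_k|^{2r}\big),\end{aligned}$$
with the right side evaluated at $z_k$. By Lemma S1 and Young's inequality, for large $k$,
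$$\mathbb EV(z_{k+1})^r\le(1-c\alpha_k)\,\mathbb EV(z_k)^r+C\alpha_k\big(1+\|e_k\|_p^p\big).\tag{S7}$$
Given $\delta>0$, iterate (S7) from a time after which both $\|e_k\|_p$ and $\|y(k)\|_p$ are at most $C+\delta N_k$. This gives $N_k\le C_\delta+C\delta N_k$, with $C$ independent of $\delta$. Taking $\delta$ small shows that $N_k$ is bounded. The other claims follow from (S5), (S6) and the definitions. ∎

The next lemma uses the semigroup telescoping argument of [20].

**Lemma S5.** *Let $f\in C_b^2$. Fix $K$ and put $f_k=P^M_{h_k+\dots+h_{K-1}}f$, with $f_K=f$. Then*
$$|\mathbb Ef(w_i(K))-p_M(f)|\le C\sqrt{\epsilon_K}+C\sum_{k<K}\alpha_ke^{-c(t_K-t_k)}\|\chi_k\|_2.\tag{S8}$$
*Under the extra assumption of Theorem 4, in regimes (O) and (A),*
$$\mathcal E_K(f)=\sum_{k<K}\alpha_k\,\mathbb E[\nabla f_{k+1}(z_k)\cdot\chi_k]+O(\epsilon_K)+o(\omega_K),\tag{S9}$$
*where $\omega=\rho$ in (O) and $\omega=\kappa$ in (A).*

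**Proof.** Run the diffusion of Lemma S1 from $z_k$, using a Brownian motion independent of $\mathcal F_k$ with $B_{h_k}=\sqrt{h_k}\,\xi_k$. Call it $X^k$. Then
$$R_k:=z_{k+1}-X^k_{h_k}=\alpha_k(\zeta_k+\chi_k)+M\int_0^{h_k}\big(\nabla U(X^k_u)-\nabla U(z_k)\big)du,$$
and the integral has $L^p$ norm $O(\alpha_k^{3/2})$. The Markov property gives
$$\mathbb Ef(z_K)-f_0(z_0)=\sum_{k<K}\mathbb E\big[f_{k+1}(z_{k+1})-f_{k+1}(X^k_{h_k})\big].$$
By Lemma S1, $|f_0(z_0)-p_M(f)|\le Ce^{-ct_K}$ and $|\nabla f_{k+1}|\le Ce^{-c(t_K-t_k)}V$. The mean value theorem, Lemma S4 and (S1) now give (S8).

For (S9), we first show that every $C^1$ vector field $G$ with $|G|+|\nabla G|\le V$ satisfies
$$|\mathbb E[G(z_k)\cdot y_j(k)]|\le C\epsilon_k.\tag{S10}$$
In (S3), the initial term, the gradient terms, the terms $g$, and all terms with $l<k/2$ together have $L^2$ norm $O(\epsilon_k)$.

Group the remaining noise terms into sums $\Sigma_r$, $r\ge0$, according to $r\le s_k-s_l<r+1$. Let $l_r$ be the first index of a nonempty group. Then $\Sigma_r$ is centered and independent of $z_{l_r}$. Since $t_k-t_{l_r}\le C(r+1)\epsilon_k$,
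$$\|\Sigma_r\|_4\le Ce^{-cr}\sqrt{\epsilon_k},\qquad\|z_k-z_{l_r}\|_4\le C(r+1)\sqrt{\epsilon_k}.$$
Hölder's inequality gives
$$|\mathbb E[G(z_k)\cdot\Sigma_r]|=|\mathbb E[(G(z_k)-G(z_{l_r}))\cdot\Sigma_r]|\le C(r+1)e^{-cr}\epsilon_k.$$
Summing over $r$ proves (S10).

Now replace the $k$-th telescoping term by $\mathbb E[\nabla f_{k+1}(z_k)\cdot R_k]$. Apart from a common factor $C\alpha_ke^{-c(t_K-t_k)}$, the terms omitted in (S9) are bounded as follows.

- The replacement costs $\sqrt{\alpha_k}(\sqrt{\epsilon_k}+\|\chi_k\|_4)$, by the Hessian bound in Lemma S1.
- The integral in $R_k$ contributes $\alpha_k$. Indeed, Itô's formula gives $|\mathbb E[\nabla U(X^k_u)-\nabla U(z_k)\mid\mathcal F_k]|\le Cu(1+|z_k|)$.
- The term $\zeta_k$ contributes $\epsilon_k$. Write $\zeta_k=-\sum_jn\phi_j(k)\nabla^2U_j(z_k)y_j(k)+O(|y(k)|^2)$, and apply (S10) to a multiple of $\nabla^2U_j\nabla f_{k+1}$.

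Since $\alpha_k\le b\epsilon_k$, these sum to $O(\epsilon_K)+o(\omega_K)$. Finally, Taylor's formula and (S10) give $\mathbb Ef(w_i(K))-\mathbb Ef(z_K)=O(\epsilon_K)$. ∎

**Lemma S6.** *In regime (A), uniformly over $C^1$ fields with $|G|+|\nabla G|\le V$,*
$$\mathbb E[G(z_k)\cdot\chi_k]\le\Lambda_k\,\mathbb E|G(z_k)|+o(\kappa_k).$$
*Equality holds up to $o(\kappa_k)$ if each $\tau_{ij}(k)$ maximizes $G(z_{k-\tau_k})\cdot w_j(k-r)$ over $0\le r\le\tau_k$.*

**Proof.** The sums $S_{j,r}=-n^{-1/2}\sum_{q=k-r}^{k-1}v_j(q)$, for $0\le r\le\tau_k$, form a standard Gaussian random walk independent of $\mathcal F_{k-\tau_k}$. We have $\rho_k\to0$, and $\alpha_q/\alpha_k\to1$ on $I_k$. Hence (S2) and Lemmas S3–S4 give
$$\Big\|\max_{r\le\tau_k}\big|w_j(k-r)-w_j(k)-\sqrt{2n\alpha_k}\,S_{j,r}\big|\Big\|_4=o(\sqrt{\alpha_k\tau_k}).$$
Also $\|G(z_k)-G(z_{k-\tau_k})\|_2\to0$, because $\alpha_k\tau_k\to0$. Therefore
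$$\mathbb E\big[G(z_k)\cdot(w_j(k-\tau_{ij}(k))-w_j(k))\big]\le\sqrt{2n\alpha_k}\;\mathbb E\max_{r\le\tau_k}G(z_{k-\tau_k})\cdot S_{j,r}+o(\sqrt{\alpha_k\tau_k}),$$
with equality to this accuracy for the stated choice of delay.

Kac's formula [21] states that $\mathbb E\max_{0\le r\le\tau}S_r=\sum_{r=1}^\tau\mathbb E[S_r^+]/r$ for a real random walk with integrable i.i.d. steps. The expected maximum above is thus
$$\mathbb E|G(z_{k-\tau_k})|\sum_{r=1}^{\tau_k}(2\pi r)^{-1/2}.$$
Sum over the $n\bar d$ directed links and multiply by $\beta_k/(n\alpha_k)$. ∎

## S2 Proof of Theorem 1

In regime (T), $\|\chi_k\|_2\to0$. The right side of (S8) therefore tends to zero for every $f\in C_b^2$, so the law of $w_i(k)$ converges weakly to $p_M$. Its fourth moments are bounded by Lemma S4, so it also converges in $\mathcal W_2$. ∎

## S3 Proof of Theorem 2

*Sufficiency.* In (a), condition on $\mathcal F_0$ to obtain regime (O), whose bounds are uniform in the delay pattern. In (b), use regime (A) with $\kappa_k\to0$. In both cases $\|\chi_k\|_2\to0$, and the argument of S2 applies with $M=1$.

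*Necessity in (a).* If $\theta\ge\delta_1$, the delays $\tau_{ij}(k)=\min\{k,\lfloor(k+1)^{\delta_1}\rfloor\}$ are admissible. By Theorem 1, they give the limit $p_{1+b\bar d}$. This differs from $p^*$ because $U$ is not constant.

*Necessity in (b).* If $\theta>2\delta_1-\delta_2$, apply Theorem 3 with $x_k=0$.

If $\theta=2\delta_1-\delta_2$, regime (A) applies and $\Lambda_k\asymp1$. Choose a nonzero $f\in C_c^\infty$, scaled so that $G=\nabla f$ is allowed in Lemma S6. Use the maximizing delays of that lemma at every iteration. Taylor's formula in (S4) gives
$$\mathbb Ef(z_{k+1})-\mathbb Ef(z_k)=\alpha_k\big(\mathbb E\mathcal Af(z_k)+\Lambda_k\mathbb E|\nabla f(z_k)|+o(1)\big).$$
If the algorithm were consistent, $z_k$ would converge in law to $p^*$. Since $p^*(\mathcal Af)=0$ and $p^*(|\nabla f|)>0$, the right side would eventually exceed $c\alpha_k$. This is impossible, because $f$ is bounded and $\sum\alpha_k=\infty$. ∎

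## S4 Proof of Theorem 3

Let the link run from agent 2 to agent 1. The scheduler may use shorter delays than it is allowed, so take $\bar\tau=1$ and reduce $\theta$ as follows. If $2\delta_1<\delta_2$, take $\theta=0$. Otherwise arrange that $2\delta_1-\delta_2<\theta<\delta_1$. Lemma S3 then applies.

Choose $\eta>0$ so small that
$$\kappa_kk^{-20\eta}\to\infty,\qquad\epsilon_kk^{20\eta}\to0,\qquad\text{and, if }\delta_1>0,\quad\rho_kk^{20\eta}\to0.$$

**The scheduler.** Divide the iterations $k\ge1$ into consecutive *epochs*. The epoch starting at $k$ has length $mQ$, where $m=\tau_k$ and $Q=\lceil k^{3\eta}\rceil+1$. Note that $\alpha_kmQ=\rho_k\epsilon_kQ=o(k^{-17\eta})$.

Group the epochs into consecutive *stages*. The stage starting at $k$ ends at the first epoch boundary $l$ with $t_l-t_k\ge k^{-6\eta}$. All these times are deterministic. Within a stage, the iteration index, the step-sizes, $m$ and $Q$ change by factors $1+o(1)$.

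Let $A_k=\max_{l\le k}|w_2(l)|$. A stage starting at $k$ is *active* if
$$|w_2(k)|\le k^\eta\qquad\text{and}\qquad A_k\le2k^\eta.$$
There are no delays in inactive stages.

For an epoch starting at $k$, let $\nu$ be the unit vector from $w_2(k)$ toward $x_k$, or a fixed unit vector if they coincide. Put $\sigma=\sqrt{\alpha_km}$ and
$$D_l=w_2(l-m)-w_2(l),\qquad k+m\le l<k+mQ.$$
Call $l$ *favorable* if $\nu\cdot D_l\ge\sigma/20$. In each epoch of an active stage, set $\tau_{12}(l)=m$ at the first $m$ favorable iterations. All other delays are zero. The fraction of delayed iterations in an epoch is at most $1/Q\to0$.

**Step 1: almost sure noise bounds.** By the Borel–Cantelli lemma, almost surely for all large $l$ and all $l<l'\le2l$,
$$\Xi_l\le l^\eta\sqrt{\epsilon_l},\qquad\max_j\Big|\sum_{q=l}^{l'-1}\sqrt{2\alpha_q}\,v_j(q)\Big|\le l^\eta\sqrt{t_{l'}-t_l}.\tag{S11}$$

Within an epoch, define $X_l=\nu\cdot D_l$ if $\delta_1=0$, in which case $m=1$. If $\delta_1>0$, define
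$$X_l=-\nu\cdot\sum_{q=l-m}^{l-1}\sqrt{2\alpha_q}\,v_2(q).$$
In both cases $X_l$ is $\mathcal F_l$-measurable. In late epochs it is conditionally Gaussian given $\mathcal F_{l-m}$, with variance at least $\sigma^2$. Hence
$$\mathbb P(|X_l|<\sigma/4\mid\mathcal F_{l-m})<1/4.$$
Each residue class modulo $m$ contains $Q-1$ of the indices $l$. By the Azuma–Hoeffding inequality, with probability at least $1-me^{-cQ}$, at least half of the indices in every class satisfy $|X_l|\ge\sigma/4$.

The failure probabilities are summable, so this holds in all late epochs almost surely. Fix an outcome with this property and (S11).

**Step 2: displacement in one epoch.** Consider a sufficiently late epoch in an active stage, starting at $k$ with $A_k\le2k^\eta$. Lemma S3 gives
$$\Omega_l(w)\le\Xi_l+C\epsilon_l\max_{l'<l}|w(l')|.$$
Together with $|w(l)|\le C(|w_2(l)|+\Omega_l(w))$ and $\epsilon_l\to0$, this implies $\max_{l\le k}|w(l)|\le Ck^\eta$.

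The network average obeys
$$\bar w(l+1)-\bar w(l)=-\alpha_l\sum_i\nabla U_i(w_i(l))+\sqrt{2\alpha_l}\,\bar v(l)+\frac{\beta_l}nD_l\mathbf 1_{\{l\text{ delayed}\}}.\tag{S12}$$
Put $N=k^\eta+\max_{l\le k+mQ}|w(l)|$. During the epoch, $\Omega_l(w)=o(N)$. There are at most $m$ delayed iterations, and $|D_l|\le\Omega_l(w)$. The average therefore moves by at most
$$C\big(\alpha_kmQN+k^\eta\sqrt{\alpha_kmQ}+\rho_k\max_l\Omega_l(w)\big)=o(N).$$
It follows that $N\le Ck^\eta$. Throughout the epoch, including its endpoint,
$$|w(l)|\le Ck^\eta,\qquad\Omega_l(w)\le Ck^\eta\sqrt{\epsilon_k}.\tag{S13}$$

For $l<l'$ in the epoch, we deduce
$$|w_2(l')-w_2(l)|\le Ck^\eta\sqrt{\alpha_k(l'-l)}.\tag{S14}$$
If $\beta_k(l'-l)\le1$, this follows from (S2), (S11) and (S13). Otherwise use (S12) in place of (S2), together with $\epsilon_k\le\alpha_k(l'-l)$.

If $\delta_1>0$, then (S2) also gives $|\nu\cdot D_l-X_l|\le Ck^\eta\sqrt{\rho_k}\,\sigma=o(\sigma)$. So for every $\delta_1$, at least half of each residue class has $|\nu\cdot D_l|\ge\sigma/5$.

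Suppose a class had no favorable index. The sum of $\nu\cdot D_l$ over it would be at most $-(Q-1)\sigma/20$. But this sum telescopes, so (S14) bounds its absolute value by $Ck^\eta\sigma\sqrt Q=o(Q\sigma)$. This is a contradiction.

Every class therefore contains a favorable index, and exactly $m$ iterations are delayed. Their total contribution $\Gamma$ to (S12) satisfies
$$\nu\cdot\Gamma\ge c\gamma,\qquad|\Gamma|\le Ck^\eta\gamma,\qquad\gamma:=\rho_k\sigma=\kappa_k\alpha_km\le C\sqrt{\epsilon_k}.\tag{S15}$$

**Step 3: one active stage captures the network.** Consider a sufficiently late active stage starting at $k$. Let $\Gamma_r$ be the contribution of its $r$-th epoch, numbered from zero. Set
$$Y_0=w_2(k)-x_k,\qquad Y_{r+1}=Y_r+\Gamma_r.$$
We argue by induction over the epochs, maintaining the bound $A\le2k^\eta$ required in Step 2.

By (S11)–(S13) and the diffusive property of $x$, every $l$ in epoch $r$, including its endpoints, satisfies
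$$|w_2(l)-x_l-Y_r|\le Ck^\eta\big(k^{-3\eta}+\sqrt{\epsilon_k}\big)\le Ck^{-2\eta}.\tag{S16}$$
At the start of the epoch, $w_2-x=-|w_2-x|\,\nu$. Hence (S15) and (S16) give
$$Y_r\cdot\Gamma_r\le-c\gamma|Y_r|+C\gamma k^{-\eta},\qquad|\Gamma_r|^2\le C\gamma k^{-8\eta}.$$
Expanding $|Y_r+\Gamma_r|^2$ yields
$$|Y_{r+1}|\le\max\{|Y_r|-c\gamma,\ Ck^{-\eta}\}.\tag{S17}$$
Since $|x_l|=o(k^\eta)$, inequalities (S16) and (S17) give $|w_2(l)|\le(1+o(1))k^\eta$. This closes the induction.

The stage contains at least $ck^{-6\eta}/(\alpha_kmQ)$ epochs. The decrements in (S17) thus total at least $c\kappa_kk^{-9\eta}$, which is much larger than $|Y_0|$. The stage therefore ends with $|w_2-x|\le Ck^{-\eta}$, and the next stage is active.

Repeating the argument shows that all later stages are active and satisfy $|w_2(l)-x_l|\le Cl^{-\eta}$ throughout. By (S13), all other agents follow as well.

**Step 4: there are infinitely many active stages.** Start the delay-free algorithm at any fixed time and state. The proof of Lemma S4, in regime (T) with zero delays, bounds all its moments. By Borel–Cantelli, its path is $o(k^\eta)$ almost surely.

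Now condition on $\mathcal F_{k_0}$ and take a countable union over $k_0$. Almost surely, if no delay occurs after some time, then $A_k=o(k^\eta)$, so all late stages are active. Having only finitely many active stages therefore has probability zero. Step 3 completes the proof. ∎

For the remark after Theorem 3, consider a centralized Langevin chain with step-sizes $\alpha_k$ for any potential satisfying (i) and (iii). Inequality (S7) with $e_k=0$ bounds all its moments. Borel–Cantelli and the Gaussian bound in (S11) show that its path is almost surely diffusive. The scheduler can generate this path privately, and Theorem 3 applies conditionally on it.

## S5 Proof of Theorem 4

The uniform bound in (a) follows from (S9), Lemmas S1 and S4, and (S1), after conditioning on $\mathcal F_0$.

For the leading terms, let $F(t,x)$ be continuous with $|F(t,x)|\le Ce^{-ct}V(x)^2$. In either case of the theorem,
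$$\sum_{k<K}\alpha_k\omega_k\,\mathbb EF(h_{k+1}+\dots+h_{K-1},z_k)=\omega_K\Big(\int_0^\infty p^*(F(t,\cdot))\,dt+o(1)\Big),\tag{S18}$$
where $\omega=\rho$ in (a) and $\omega=\Lambda$ in (b).

To see this, fix $T$. By (S1), the terms with $t_K-t_k>T$ contribute $O(e^{-cT/2}\omega_K)$. On the remaining indices, $\omega_k/\omega_K\to1$ and $h_k/\alpha_k\to1$. The law of $z_k$ tends to $p^*$ with bounded moments, uniformly over schedulers, by (S8) and Lemma S4. These terms thus form a convergent Riemann sum. Letting $T\to\infty$ proves (S18).

*(a)* For steady delays, $(M_k-1)/\rho_k$ converges. Lemma S2 gives
$$n\phi_j(k)=1-(M_k-1)+o(\rho_k),\qquad h_k/\alpha_k=1-2(M_k-1)+o(\rho_k).$$
Hence $\chi_k=-(M_k-1)\nabla U(z_k)+o(\rho_k)$ in $L^2$. Insert this into (S9) and apply (S18) to $F=\nabla P_tf\cdot\nabla U$. Integration by parts gives $\frac d{dt}p^*(UP_tf)=-p^*(\nabla U\cdot\nabla P_tf)$, so the resulting integral equals $\operatorname{Cov}_{p^*}(f,U)$.

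*(b)* In (S9), apply Lemma S6 to a suitable multiple of $\nabla f_{k+1}$ for each $k$. The errors sum to $o(\kappa_K)$, because these fields carry the factor $e^{-c(t_K-t_k)}$. Then (S18) with $F=|\nabla P_tf|$ gives the upper bound. For a given $K$, the maximizing choices in Lemma S6 define an adaptive scheduler that attains it. ∎

## S6 Proof of Corollary 1

We have
$$\epsilon_k\asymp k^{-(\delta_2-\delta_1)},\qquad\rho_k\asymp k^{-(\delta_1-\theta)},\qquad\kappa_k\asymp k^{-(\delta_1-(\delta_2+\theta)/2)}.$$
The stated values of $\delta_1$ minimize the orders of $\epsilon_k+\rho_k$ and $\epsilon_k+\kappa_k$, respectively. Theorem 4, applied to $\pm f$, gives the upper bounds.

For the lower bounds, take $d_w=1$, $U_i(x)=x^2/(2n)$, $w(0)=0$ and $f=\cos$. By Theorem 2, we may assume that $\delta_1$ lies in the corresponding range of Theorem 4. In particular, $\delta_1>0$.

Without delays, the coordinates of $w(k)$ in an orthonormal eigenbasis of $\mathcal L$ are independent centered Gaussians. The variance $\varsigma_k$ of the average satisfies
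$$\varsigma_{k+1}-1=(1-\alpha_k)^2(\varsigma_k-1)+\alpha_k^2,$$
so $\varsigma_k\ge1-o(\epsilon_k)$. Each other mode has variance at least $c\epsilon_k$, from the noise of the last $\lceil1/\beta_k\rceil$ iterations alone. Every agent therefore has variance at least $1+c\epsilon_k$, which gives $|\mathcal E_k(\cos)|\ge c\epsilon_k$.

For this posterior, $\operatorname{Cov}_{p^*}(\cos,U)=-e^{-1/2}/2\ne0$, and the integral in Theorem 4(b) is positive. Theorem 4, with $\tau_{ij}(k)=\tau_k$ in part (a), gives worst-case errors of at least $c\rho_k-C\epsilon_k$ and $c\kappa_k-C\epsilon_k$. Combining these with the delay-free bound shows that the worst-case errors have exact orders $\epsilon_k+\rho_k$ and $\epsilon_k+\kappa_k$, respectively. ∎
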